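\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,booktabs,array,parskip}
\usepackage[margin=1in]{geometry}
\newcommand{\sgn}{\operatorname{sgn}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{center}
{\LARGE\bfseries Where Does the Quadratic Threshold Fall?\par}
\vspace{0.45em}
{\Large\bfseries A Short Proof of Hait's Exact Reduction\\
in the Regular Domain\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A threshold obtained by linearization moves when the quadratic term is
restored. Let $a\neq0$, $b\neq0$, and $q$ be the local gap, slope, and
curvature, and suppose that $u=2qa/b^2<1$. Hait (2026) showed that the root
of $a+bh+\frac12qh^2$ continuous with the linear solution equals that
solution times $2/(1+\sqrt{1-u})$, that it is the root nearest the reference
point, and that the slope there is $b\sqrt{1-u}$.

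We give a shorter proof under the same hypotheses. When the linear
displacement is taken as the unit, a point is a root exactly when its
distance from $2$ is $\sqrt{1-u}$ times its distance from $0$. Between $0$
and $2$ this is a linear equation. A continuous branch cannot leave that
segment, because its endpoints are never roots, and the triangle inequality
places any other root farther from $0$. The proof does not use the quadratic
formula, never computes the second root, and needs no separate treatment of
zero curvature. The ratio formula is classical, and our contribution is
confined to the argument.
\end{abstract}

\section{Introduction}

An analyst who wants to know where a response reaches a target will often
follow the tangent line until it gets there. Following the second-order
Taylor polynomial raises two further questions. A parabola can meet the target
twice, so one crossing has to be selected, and that crossing then has to be
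compared with the linear answer.

Hait (2026) settles both questions in the structural theorem on which that
paper's inference rests. Suppose that the gap $a$ and slope $b$ are nonzero,
and that the curvature $q$ satisfies $u=2qa/b^2<1$. The quadratic
displacement $h_2^*$ that continues the linear displacement $h_1^*$ is then
the nearest crossing of the parabola, and the curvature-overstatement
parameter is
\[
\Theta_{COT}=\log\left|\frac{h_2^*}{h_1^*}\right|
=\log\frac{2}{1+\sqrt{1-u}}.
\]

The original proof begins with the usual formula for both roots. That formula
divides by $q$, whereas the branch is defined by its behavior at $q=0$, and
much of the work goes into removing the resulting singularity. We work
instead on the segment from $0$ to $2h_1^*$. It does not depend on $q$, it
contains exactly one crossing, and on it the crossing equation is linear.

\textbf{Contribution.} For $a\neq0$, $b\neq0$, and $u<1$, we (i) prove
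Theorems 1 and 2 of Hait (2026) together, from one identity and the triangle
inequality; and (ii) recover the remaining structural statements of that
paper, namely its Theorem 3, Corollaries 1--4, and Proposition 1. No cited
result is used in the proofs.

\section{Background and methodological context}

\subsection{Second-order root finding}

In numerical analysis $h_1^*$ is the Newton step, and $h_2^*$ is the step of
Euler's method, also called Halley's irrational method (Traub, 1964; Melman,
1997; Amat, Busquier, and Guti\'errez, 2003). The factor $2/(1+\sqrt{1-u})$
is standard there, and $u/2$ is known as the degree of logarithmic convexity
(Hern\'andez, 1991). The segment of two Newton steps is familiar from
Ostrowski's (1966) convergence theorem for Newton's method. Yueksel (2026,
Lemma 5.1) states an equivalent formula for the smallest positive root in
work on algorithmic recourse.

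\subsection{Derivations of the root formula}

Hait (2026, Proofs A.1 and A.2) identifies the branch by expanding the square
root of the discriminant near $q=0$, rationalizes the selected root, and
compares it with the other root. The shortest earlier route known to us
divides the equation by $h^2$, applies the quadratic formula to $1/h$, and
inverts (Hungerb\"uhler, 2017, Section 1). This produces the form of the
roots used by Muller (1956), which in our notation is
$2h_1^*/(1\pm\sqrt{1-u})$. Factoring by sum and product, as in Loh (2019), is
another short way to obtain both roots. Each of these routes computes a pair
of roots and leaves the selection to a later step.

\subsection{Positioning of the contribution}

Our ingredients are old. Identity \eqref{eq:square} below is the completed
square that underlies the reciprocal route. Prescribing a ratio of distances
to two points is the construction of Apollonius, restricted here to a line.
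What we have not seen elsewhere is the use of this distance equation to
select the branch and prove it nearest without finding the other root. For so
elementary an argument, an earlier appearance cannot be ruled out.

Table~\ref{tab:compare} lists the steps that are saved. The saving is clear
against the original proof and modest against the reciprocal route, which is
already short.

\begin{table}[ht]
\caption{Three routes to the exact reduction.}\label{tab:compare}
\centering\small
\textit{Note.} The reciprocal column includes the steps we would add to turn
that derivation of the formula into a proof of Theorem 1.\\[0.8em]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{P{2.6cm}P{4cm}P{4cm}P{3.8cm}}
\toprule
Task & Hait (2026) & Reciprocal route & Proof A.1 below\\
\midrule
Find the root & Quadratic formula, then rationalization
 & Quadratic formula in $1/h$, then inversion
 & One identity, then a linear equation\\
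Cover $q=0$ & Continuous extension & Discard a zero value of $1/h$
 & Nothing to add\\
Select the branch & Series expansion and limits of both roots
 & Limits of both roots & Endpoints are never roots\\
Prove it nearest & Compare two root formulas & Compare two root formulas
 & Triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Framework and definition}

Consider a real function $m$, twice differentiable at a reference point
$x_0$, and a target $c$. Following Hait's notation, put $a=m(x_0)-c$,
$b=m'(x_0)$, and $q=m''(x_0)$. We assume throughout that $a\neq0$ and
$b\neq0$, and set
\[
F_2(h)=a+bh+\tfrac12qh^2,\qquad h_1^*=-\frac ab,\qquad
u=\frac{2qa}{b^2},\qquad D=b^2(1-u).
\]
The \emph{regular domain} is $u<1$, or equivalently $D>0$. For fixed $(a,b)$
it corresponds to an open half-line $I$ of values of $q$, and $0\in I$.

\textbf{Definition 1 (principal branch).} With $(a,b)$ fixed, a
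\emph{principal branch} is a choice of real root $h_2^*$ of $F_2$ that
depends continuously on $q\in I$ and equals $h_1^*$ at $q=0$.

This is Hait's definition, with the continuity implicit in the word
``branch'' written out. Existence and uniqueness are part of Theorem 1.

\textbf{Definition 2.} In the regular domain,
$\Theta_{COT}=\log|h_2^*/h_1^*|$.

\section{Structural theory}

\subsection{The principal root and its exact representation}

\textbf{Theorem 1 (Hait, 2026, Theorems 1 and 2).} Suppose $a\neq0$ and
$b\neq0$. There is exactly one principal branch, and for every $u<1$ it
satisfies
\begin{equation}\label{eq:ratio}
\frac{h_2^*}{h_1^*}=\frac{2}{1+\sqrt{1-u}}\in(0,2).
\end{equation}
In particular, $h_2^*$ has the sign of $h_1^*$, and
\[
\Theta_{COT}=\phi(u):=\log2-\log\bigl(1+\sqrt{1-u}\bigr).
\]
Any other real root $h$ of $F_2$ has $|h|>|h_2^*|$. Moreover,
\begin{equation}\label{eq:forms}
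F_2'(h_2^*)=b+qh_2^*=\sgn(b)\sqrt D,\qquad
h_2^*=\frac{-2a}{b+\sgn(b)\sqrt D}.
\end{equation}

\emph{Proof.} Given as Proof A.1 in the appendix.

Geometrically, the principal root divides the segment from $0$ to $2h_1^*$ in
the ratio $1:\sqrt{1-u}$. The linear threshold is the midpoint. Changing the
curvature within the regular domain slides the dividing point along the
segment.

\subsection{Monotonicity, range, and sign}

\textbf{Theorem 2 (Hait, 2026, Theorem 3).} The function $\phi$ is a smooth,
strictly increasing bijection from $(-\infty,1)$ to $(-\infty,\log2)$, with
$\phi(0)=0$ and
\[
\phi'(u)=\frac{1}{2\sqrt{1-u}\,(1+\sqrt{1-u})},\qquad
\phi^{-1}(\Theta)=1-(2e^{-\Theta}-1)^2.
\]
It tends to $-\infty$ as $u\to-\infty$ and extends continuously to $u=1$ with
value $\log2$.

\emph{Proof.} Given as Proof A.2 in the appendix.

\textbf{Corollary 1 (Hait, 2026, Corollaries 1--4 and Proposition 1).} For
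$a\neq0$, $b\neq0$, and $u<1$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\Theta_{COT}$ is a function of $u$ alone, and neither quantity is
changed by an invertible affine change of $x$ or a nonzero rescaling of $m-c$;
\item the possible values of $|h_2^*/h_1^*|$ fill the interval $(0,2)$, and
the value $2$ is approached only as $u\uparrow1$;
\item $\sgn\Theta_{COT}=\sgn u=\sgn(qa)$, so $\Theta_{COT}$, $u$, and $q$
vanish together.
\end{enumerate}

\emph{Proof.} Given as Proof A.3 in the appendix.

\section{Discussion}

The segment accounts for the lopsided range of $\Theta_{COT}$. Its far end is
twice as distant as its midpoint, which gives the upper limit $\log2$. Its
near end is the reference point itself, so the logarithm has no lower limit.
Identity \eqref{eq:square} also describes what happens outside the regular
domain. At $u=1$ its only zero is the far end of the segment, and for $u>1$
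its right side is positive, so the parabola misses the target.

We have reproved only the structural theory, which compares two Taylor
approximations. Hait's bound on the distance to the true crossing and the
sampling theory for the estimator are separate results. They use the
structural theory only through the statements proved here, so their proofs
need no change.

\appendix
\section{Mathematical proofs}

For $u<1$, write $s=\sqrt{1-u}>0$.

\subsection*{Proof A.1: Theorem 1}

Put $h=th_1^*$. Since $bh_1^*=-a$ and $q(h_1^*)^2=au/2$,
\begin{equation}\label{eq:square}
\frac4a\,F_2(th_1^*)=4-4t+ut^2=(2-t)^2-(1-u)t^2.
\end{equation}
Thus $h$ is a root if and only if
\begin{equation}\label{eq:distance}
|2-t|=s|t|.
\end{equation}

\emph{The branch.} On $[0,2]$ this reads $2-t=st$, whose only solution is
$r=2/(1+s)\in(0,2)$. As $r$ is continuous in $q$ and equals $1$ at $q=0$, the
root $rh_1^*$ is a principal branch. Along any principal branch, $t$ starts
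at $1$ and never equals $0$ or $2$. By the intermediate value theorem it stays
in $(0,2)$, and so it equals $r$. This proves uniqueness and \eqref{eq:ratio}.

\emph{The nearest root.} Any other solution of \eqref{eq:distance} lies
outside $[0,2]$, where the triangle inequality is strict:
\[
2<|t|+|2-t|=(1+s)|t|.
\]
Hence $|t|>r$.

\emph{The slope.} From $qh_1^*=-bu/2$ and $u=1-s^2$,
\[
b+qh_2^*=b-b\,\frac{1-s^2}{1+s}=bs=\sgn(b)\sqrt D.
\]
Together with $h_2^*=rh_1^*=-2a/(b+bs)$, this gives \eqref{eq:forms}.
\hfill$\square$

\subsection*{Proof A.2: Theorem 2}

The maps $u\mapsto s$ and $s\mapsto r=2/(1+s)$ are smooth decreasing
bijections $(-\infty,1)\to(0,\infty)\to(0,2)$, with inverses $u=1-s^2$ and
$s=2/r-1$. Therefore $\phi=\log r$ is a smooth increasing bijection onto
$(-\infty,\log2)$, with the stated inverse and endpoint limits. At $u=0$ we
have $r=1$. The chain rule gives
$\phi'(u)=\frac{-1}{1+s}\cdot\frac{-1}{2s}$. \hfill$\square$

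\subsection*{Proof A.3: Corollary 1}

Theorem 1 gives $\Theta_{COT}=\phi(u)$. Substituting $x=\alpha+\beta x'$ and
multiplying $m-c$ by $\lambda$, where $\beta\lambda\neq0$, replaces $(a,b,q)$
by $(\lambda a,\lambda\beta b,\lambda\beta^2q)$. This leaves $2qa/b^2$ fixed,
proving (i). Part (ii) is Theorem 2 exponentiated. Part (iii) holds because
$\phi$ is strictly increasing, $\phi(0)=0$, and $a\neq0$. \hfill$\square$

\section*{References}
\begingroup
\setlength{\parindent}{-0.5in}
\setlength{\leftskip}{0.5in}

\noindent\hspace*{-0.5in}Amat, S., Busquier, S., \& Guti\'errez, J. M. (2003).
Geometric constructions of iterative functions to solve nonlinear equations.
\emph{Journal of Computational and Applied Mathematics, 157}, 197--205.

Hait, S. (2026). \emph{Is the linear threshold good enough? A scale-free
parameter and adequacy test for curvature-induced threshold displacement}.
arXiv:2609.11091.

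Hern\'andez, M. A. (1991). A note on Halley's method. \emph{Numerische
Mathematik, 59}, 273--276.

Hungerb\"uhler, N. (2017). \emph{An alternative quadratic formula}.
arXiv:1702.05789.

Loh, P.-S. (2019). \emph{A simple proof of the quadratic formula}.
arXiv:1910.06709.

Melman, A. (1997). Geometry and convergence of Euler's and Halley's methods.
\emph{SIAM Review, 39}(4), 728--735.

Muller, D. E. (1956). A method for solving algebraic equations using an
automatic computer. \emph{Mathematical Tables and Other Aids to Computation,
10}, 208--215.

Ostrowski, A. M. (1966). \emph{Solution of equations and systems of equations}
(2nd ed.). Academic Press.

Traub, J. F. (1964). \emph{Iterative methods for the solution of equations}.
Prentice-Hall.

Yueksel, H. (2026). \emph{The signed geometry of one-shot recourse: On-path
validity and the signed-curvature criterion}. arXiv:2609.36252.

\endgroup
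\end{document}
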